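# Parallel Sampling of Evaluated Boolean Circuits with Non-Uniform Random Wiring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Machta, DeDeo, Mertens and Moore showed that a random layered Boolean circuit can be generated together with the values of its gates in polylogarithmic parallel time, provided that every wire is attached uniformly at random to the preceding level. Here the uniformity assumption is removed, for circuits of fixed in-degree $k$ with independent wires. Each wire may have its own distribution on the preceding $L$ gates, subject only to having entropy at least $\log_2L-O(1)$. An evaluated circuit of $N$ gates can still be sampled exactly, in expected time $O(\log^3N)$ with polynomially many processors. The same bounds hold when each wire of a worst-case layered circuit is kept with a fixed probability $\rho<1/k$ and is otherwise redrawn uniformly. For $k\ge2$ and $\rho>1/k$, that sampling problem is P-hard under randomized reductions. The algorithm assumes nothing about monotonicity, saturation or mixing.

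## 1. Introduction

Averaging over a disordered system requires random instances together with their solutions. It does not require solving an instance supplied by someone else, and this freedom can save a great deal of parallel time. It is natural to ask how much disorder the saving needs.

The Circuit Value Problem is a good place to study this question. It is P-complete, so it is not expected to lie in NC, the class of problems that a PRAM solves in polylogarithmic time with polynomially many processors [1]. Nevertheless, Machta, DeDeo, Mertens and Moore [2] proved that (instance, solution) pairs of random layered circuits can be sampled with these resources, whatever the connectives. Their hypothesis is that every wire chooses its source uniformly from the preceding level. The law of a level then depends on the past only through the number of TRUE gates above it. They prepare each level for every value of that number and link the prepared levels.

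Without uniformity, a count no longer suffices. If the wire distributions span the space of functions on a level of width $W$, then all $2^W$ configurations of that level induce different laws for the values carried to the next one. Preparing each of them is impossible with polynomially many processors.

In this paper we show that fast sampling survives nonetheless, for fixed in-degree and independent wires. Each wire may mix a completely arbitrary distribution with a diffuse one, both supported on the preceding $L$ gates. It suffices that the diffuse parts have collision probability $O(1/L)$ and that the expected number of arbitrary wires at each gate is bounded below one. The reason is that a block of logarithmic depth can guess its own last row, with inverse polynomial probability, without knowing what enters it. We also show that allowing one arbitrary wire per gate makes sampling P-hard. For randomly rewired worst-case circuits, we locate the transition between easy and hard sampling exactly.

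Several earlier results are close to ours. Teng [3] simulated Markov chains with polynomially many states in polylogarithmic time, and Zhang et al. [4] recently gave constant-depth samplers for fixed finite chains. Like [2], these rely on a small state space. Liu and Yin [5] treat exponentially large state spaces with bounded influences, but their parallel time is linear in the number of sweeps, which corresponds to the depth of the circuit. We use a version of their fixed-point iteration on short stretches, and we link the stretches as in [2, 3]. The new step is the construction of short lists of candidate rows. It draws on the guessing of a small random sample in dense problems [6] and on the Horvitz–Thompson estimator [7]. It also resembles the covering arguments that bound the dimension of an attractor [8].

Section 2 defines the ensembles and states the sampling theorem. Section 3 analyzes a single block, and Section 4 joins the blocks to complete the proof. Section 5 contains the hardness results, and Section 6 discusses what remains open.

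## 2. Ensembles with Non-Uniform Wiring

Number the gates $1,\dots,N$. Gate $j$ has a connective $f_j$ and a set $E_j$ of at most $k$ incoming wires. The inputs of the circuit are constant gates without wires. Each wire $e\in E_j$ independently draws its source from a distribution $w_e$ on the gates $i$ with $j-L\le i<j$, where $2\le L\le N$. The circuit need not be layered. Layered circuits of width $W$ have this form with $L=2W$.

Let $C$ be an integer with $1\le C\le L$. We call the ensemble **$(C,\theta)$-diffuse** if

$$w_e=\theta_ev_e+(1-\theta_e)u_e,\qquad \sum_iu_e(i)^2\le\frac CL,\qquad \sum_{e\in E_j}\theta_e\le\theta \tag{1}$$

for every wire and gate. Here $\theta_e\in[0,1]$, and $u_e,v_e$ are distributions on the same window of $L$ gates. Nothing else is asked of $v_e$.

The algorithm receives $L$, $C$, the connectives and the decomposition (1). Probabilities are rational numbers with $N^{O(1)}$ bits.

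**Theorem 1.** *Fix $k\ge1$ and a rational $\theta\in[0,1)$. Given a $(C,\theta)$-diffuse ensemble, a randomized PRAM can produce an exact sample of the circuit, together with the values of all its gates, in expected time $O(C\log^3N)$ using $N^{O(1)}L^{O(C)}$ processors.*

Random inputs and connectives can be drawn first, from any joint distribution that can be sampled in NC. For fixed in-degree, the sampling theorem of [2] is therefore the special case with uniform $u_e$, $C=2$ and $\theta=0$.

Given any layered circuit with levels of equal width, define its **$\rho$-rewiring** as follows. Each wire independently keeps its source with probability $\rho$, and otherwise draws a uniform source from the preceding level. The ensembles of [2] have $\rho=0$, and worst-case circuit evaluation has $\rho=1$.

**Corollary 2.** *Fix $k$. Evaluated circuits can be sampled exactly in expected time $O(\log^3N)$ with polynomially many processors in each of these cases:*

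*(a) every $w_e$ has Shannon entropy at least $\log_2L-\delta$, for a fixed integer $\delta\ge0$;*

*(b) the ensemble is the $\rho$-rewiring of an arbitrary layered circuit, for a fixed rational $\rho<1/k$.*

*Proof.* In case (a), $\sum_iw_e(i)\log_2(Lw_e(i))\le\delta$. There are at most $L$ terms, and each is at least $-1/L$. Put $A=2^{2k(\delta+1)}$. The set $\{i:Lw_e(i)>A\}$ then has mass
$$\theta_e\le\frac{\delta+1}{\log_2A}=\frac1{2k}.$$
Let $v_e$ and $u_e$ be $w_e$ conditioned on this set and on its complement, with $v_e=u_e$ if the set is empty. Since $u_e(i)\le2A/L$, condition (1) holds with $C=\min(2A,L)$ and $\theta=1/2$.

In case (b), let $v_e$ be the point mass at the original source and let $u_e$ be uniform on the preceding level. Then $C=2$ and $\theta=k\rho$. ∎

## 3. Analysis of a Block of Logarithmic Depth

### 3.1 Values before wiring

Independently for each wire $e$, declare it *fixed* with probability $\theta_e$ and *open* otherwise. A fixed wire draws its source from $v_e$ at once. Every wire also receives an independent uniform number $U_e\in[0,1)$. These data for the wires of $E_j$ form the *seed* of gate $j$.

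The seeds determine gate values $X_j$ and wire values $Z_e$ through the recursion

$$q_e=\sum_iu_e(i)X_i,\qquad Z_e=\begin{cases}X_{\mathrm{source}(e)}&e\text{ fixed},\\ \mathbf 1[U_e<q_e]&e\text{ open},\end{cases}\qquad X_j=f_j\big((Z_e)_{e\in E_j}\big). \tag{2}$$

Now give each open wire a source $i$, drawn from $u_e$ conditioned on $X_i=Z_e$. Given everything at earlier gates, the sources of the open wires of $E_j$ are then independent with laws $u_e$. Every wire carries the value of its source. We have thus sampled the circuit and its solution exactly.

The sources of the open wires do not enter (2), so they can all be chosen at the end, in parallel. It remains to solve (2) quickly.

### 3.2 Paths of fixed wires

Define the constants
$$\beta=\frac2{1+\theta}\in(1,2],\qquad\kappa=\frac k{1-\beta\theta},$$
noting that $\beta\theta<1$. Cut the gates into *rows* of $L$ consecutive gates, so that gate $j$ lies in row $t(j)=\lceil j/L\rceil$. A wire comes from the same row or the preceding one.

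A *stretch* is a set of consecutive rows. Its *leaves* are the wires into its gates that are open or have a fixed source before the stretch. Any assignment $z$ of bits to the leaves propagates along the remaining wires and gives each gate $j$ of the stretch a value $\Phi_j(z)$. In particular, $X_j=\Phi_j(Z)$.

Let $\Pi(i,j)$ count the directed paths of fixed wires from $i$ to $j$, with $\Pi(j,j)=1$. Then $\Phi_j$ depends only on the set $K_j$ of leaves that enter a gate $i$ with $\Pi(i,j)\ge1$.

Whenever we study a stretch, we condition on all randomness belonging to earlier gates. The bounds below hold for every value of that randomness.

**Lemma 3.** *Fix a gate $j$ of a stretch. For each gate $i\le j$ of the stretch and each $e\in E_i$, let $a_e\ge0$ be a random variable independent of the seeds of the gates after $i$. If $\mathbb Ea_e\le\alpha\beta^{t(j)-t(i)}$, then*
$$\mathbb E\sum_{e\in K_j}a_e\le\kappa\alpha .$$

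*Proof.* The sum is at most $\sum_i\Pi(i,j)\sum_{e\in E_i}a_e$, and $\Pi(i,j)$ depends only on the seeds after $i$. Its expectation is therefore at most $k\alpha\sum_i\beta^{t(j)-t(i)}\,\mathbb E\Pi(i,j)$.

By (1) and independence, the expected number of paths of $d$ fixed wires ending at $j$ is at most $\theta^d$. Such a path starts at most $d$ rows back. The expectation is thus at most $k\alpha\sum_{d\ge0}(\beta\theta)^d=\kappa\alpha$. ∎

### 3.3 Trials

Let $m$ be the least integer with $\beta^{m-1}\ge8\kappa L$, and let $s=\lceil4\kappa C\rceil$. A *block* is a stretch of $m=O(\log L)$ full rows. For a gate $j$ in the $t$-th row of a block, set
$$\sigma_j=\beta^{-(t-1)},\qquad g_j=\lceil\sigma_jL/s\rceil .$$
The number $\sigma_j$ is the accuracy we aim for at gate $j$. We will use

$$g_j-1\le\frac{\sigma_jL}s,\qquad\frac1{g_j}\le\frac s{\sigma_jL}. \tag{3}$$

Draw independent bits $B_j$ with $\Pr[B_j=1]=1/g_j$, and call $j$ a *probe* if $B_j=1$. Also draw independent nonzero integers $\eta_e$ with
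$$\Pr[\eta_e=a]=\Pr[\eta_e=-a]=2^{-a-1}\qquad(a\ge1).$$

A **trial** computes integer estimates $x_j$ of the values $X_j$. It uses the true seeds of the block, but sets $x_i=0$ before the block. For successive gates $j$ and for $e\in E_j$, it sets

$$p_e=\mathrm{clip}\Big(\sum_iu_e(i)x_i\Big),\qquad y_e=\mathbf 1[U_e<p_e],\qquad y'_e=\mathbf 1[U_e<p_e+\sigma_j\eta_e], \tag{4}$$

$$x_j=\Phi_j(y)+g_jB_j\big(\Phi_j(y')-\Phi_j(y)\big). \tag{5}$$

Here clip is the projection onto $[0,1]$, and $\Phi_j$ reads $y$ and $y'$ only on the leaves. The output of the trial is the bit string $(\Phi_j(y))$ on the last row.

In (5), $\Phi_j(y)$ is a prediction for gate $j$, and $\Phi_j(y')$ is a random guess at its true value. At a probe, the difference between them is amplified to stand in for the gates that were not probed.

### 3.4 The guided run

For the analysis only, define the **guided run** by replacing $\Phi_j(y')$ with $X_j$ in (5). It does not depend on $\eta$. In this subsection and the next, $p$, $y$ and $x$ refer to the guided run, and $\Delta_e=q_e-p_e$.

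**Lemma 4.** *For every gate $j$ of the block and every $e\in E_j$,*
$$\mathbb E\Delta_e^2\le\sigma_j^2,\qquad\Pr[\Phi_j(y)\ne X_j]\le\kappa\sigma_j .$$

*Proof.* We use induction on $j$. In the first row $\sigma_j=1$, and both bounds are trivial.

For a later gate $j$, the distribution $u_e$ is supported inside the block. There the errors are
$$D_i=x_i-X_i=(g_iB_i-1)\big(X_i-\Phi_i(y)\big).$$
The factor $g_iB_i-1$ has mean zero and variance $g_i-1$. It is independent of the collection consisting of the second factor and all $D_l$ with $l<i$. Hence the $D_i$ are orthogonal. For $i<j$, the induction hypothesis and (3) give $\mathbb ED_i^2\le\kappa\sigma_i^2L/s$.

Clipping cannot increase the distance to $q_e\in[0,1]$, and $\sigma_i\le2\sigma_j$ on the support of $u_e$. Therefore
$$\mathbb E\Delta_e^2\le\sum_iu_e(i)^2\,\mathbb ED_i^2\le\frac CL\cdot\frac{4\kappa\sigma_j^2L}s\le\sigma_j^2 .$$

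For $e\in E_i$ with $i\le j$, let $a_e$ indicate that $e$ is a leaf and $y_e\ne Z_e$. In the first row, $\mathbb Ea_e\le1=\sigma_i$. In later rows every leaf is open, so $a_e=1$ requires $U_e$ to fall between $p_e$ and $q_e$. Both thresholds are determined before gate $i$, so $\mathbb Ea_e\le\mathbb E|\Delta_e|\le\sigma_i$.

If $\Phi_j(y)\ne X_j$, then $a_e=1$ for some $e\in K_j$. Lemma 3 with $\alpha=\sigma_j$ gives the second bound. ∎

### 3.5 The cost of guessing

A row may contain many probes, so guessing their values with fair coins would be too expensive. However, a prediction is likely to be wrong only when a relevant $U_e$ lies within about $\sigma_j$ of its threshold. The perturbation in (4) concentrates the guessing on those wires.

**Lemma 5.** *Let $M=2^{\lceil48\kappa sm\rceil+1}=L^{O(C)}$. Run $M$ trials on a block, with the same seeds and probes and independent choices of $\eta$. With probability at least $1/2$, one of them outputs the true values on the last row.*

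*Proof.* For a leaf $e\in E_j$, define
$$c_e=-\log_2\Pr_{\eta_e}\big[\,\mathbf 1[U_e<p_e+\sigma_j\eta_e]=Z_e\,\big],$$
and put $c_e=0$ for other wires. These numbers are functions of the seeds and probes. We claim that

$$\mathbb Ec_e\le6\sigma_j. \tag{6}$$

In the first row the perturbed bit is a fair coin, so $c_e\le1=\sigma_j$.

For a leaf in a later row, fix $p_e$ and $q_e$, and put $d=|U_e-p_e|/\sigma_j$. Almost surely $d$ is not an integer. The perturbed bit then differs from $y_e$ with probability $\pi=2^{-\lceil d\rceil}\le1/2$. There are two cases:

- If $y_e=Z_e$, then $c_e=-\log_2(1-\pi)\le2\pi$.
- Otherwise $U_e$ lies between $p_e$ and $q_e$, and $c_e=\lceil d\rceil\le1+d$.

Integrating over $U_e$ bounds the conditional mean of $c_e$ by
$$4\sigma_j\sum_{a\ge1}2^{-a}+\int_0^{|\Delta_e|}\Big(1+\frac z{\sigma_j}\Big)dz=4\sigma_j+|\Delta_e|+\frac{\Delta_e^2}{2\sigma_j}.$$
Lemma 4 now gives (6).

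Define the total cost
$$H=\sum_jB_j\sum_{e\in K_j}c_e .$$
The bit $B_j$ is independent of the inner sum. The block has $mL$ gates, so (3), (6) and Lemma 3 yield
$$\mathbb EH\le\sum_j\frac s{\sigma_jL}\cdot6\kappa\sigma_j=6\kappa sm .$$

By Markov's inequality, $H\le48\kappa sm$ with probability at least $7/8$. By Lemma 4, the guided run has a wrong prediction in the last row with probability at most $L\kappa\beta^{-(m-1)}\le1/8$. So with probability at least $3/4$, the cost is at most $48\kappa sm$ and the guided output is correct. Fix seeds and probes for which this holds.

Consider the event that the perturbed bit in the definition of $c_e$ equals $Z_e$ for every $e\in\bigcup_{j:B_j=1}K_j$. The $\eta_e$ are independent, so this event has probability at least $2^{-H}\ge2/M$.

On this event the trial coincides with the guided run. Indeed, if their estimates agree before gate $j$, then their thresholds agree at all gates up to $j$. If $j$ is a probe, the trial has $\Phi_j(y')=X_j$. Hence the estimates agree at $j$ as well.

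At least one of the $M$ trials therefore succeeds with probability at least $\frac34(1-\exp(-2))>\frac12$. ∎

## 4. Fast Sampling of the Whole Circuit

### 4.1 Evaluating a short stretch

Wires may join gates of the same row, so a stretch cannot always be evaluated in one step per row. We use fixed-point iteration instead, as in [5].

For a trial, start with $x^{(0)}=0$. In round $r$, compute $p^{(r)},y^{(r)},y'^{(r)}$ from $x^{(r)}$ by (4), at all wires at once. Then compute $x^{(r+1)}$ by (5).

The same iteration applies to a *continuation*, meaning the recursion (2) on a stretch, started from given values on the preceding row. In that case all $B_j$ are zero, $y'$ is unused, $x^{(r)}$ equals the given values before the stretch, and the fixed leaves carry those values.

**Lemma 6.** *Let $\gamma=18\kappa^2C$. On a stretch of at most $n$ rows, consider a trial, or a continuation whose starting row is determined by earlier randomness. The probability that some $\Phi_j(y^{(R)})$ differs from its value in the sequential computation is at most $N\kappa2^{-R}\exp(\gamma n)$.*

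*Proof.* Mark the sequential values with a star. Let $j_0+1$ be the first gate of the stretch, and put
$$\alpha_j^{(r)}=2^{-r}\exp\big(\gamma(j-j_0)/L\big).$$
We show by induction on $r$ that $\mathbb E|p_e^{(r)}-p_e^*|\le\alpha_j^{(r)}$ for $e\in E_j$. This is trivial for $r=0$.

Assume it for $r$. Both thresholds at a wire $e\in E_i$ depend only on randomness before gate $i$. So $y_e^{(r)}\ne y_e^*$ has probability at most $\alpha_i^{(r)}$, and the same holds for $y'_e$. Since $\alpha_i^{(r)}$ increases with $i$, Lemma 3 gives

$$\Pr[\Phi_i(y^{(r)})\ne\Phi_i(y^*)]\le\kappa\alpha_i^{(r)}, \tag{7}$$

and likewise for $y'$.

In (5), the coefficients of $\Phi_i(y)$ and $\Phi_i(y')$ are $1-g_iB_i$ and $g_iB_i$. Their mean absolute values are at most $2$ and $1$. The bit $B_i$ is independent of the values of $\Phi_i$ in both computations. It follows that $\mathbb E|x_i^{(r+1)}-x_i^*|\le3\kappa\alpha_i^{(r)}$.

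There is no error before the stretch. For $e\in E_j$, Cauchy–Schwarz now gives
$$\mathbb E|p_e^{(r+1)}-p_e^*|\le3\kappa\alpha_j^{(r)}\sqrt{\frac CL}\Big(\sum_{d\ge1}\exp(-2\gamma d/L)\Big)^{1/2}\le3\kappa\alpha_j^{(r)}\sqrt{\frac C{2\gamma}}=\alpha_j^{(r+1)} .$$
This completes the induction. Summing (7) over the gates proves the lemma. ∎

Choose $\ell=O(\log N)$ with $N\theta^\ell\le N^{-2}$. Except with probability $N^{-2}$, the circuit has no path of $\ell$ fixed wires. All the $\Phi_j$ are then obtained by $\ell$ steps of propagation. The algorithm always stops propagating after $\ell$ steps, so each round takes time $O(\log N)$.

### 4.2 Linking the blocks

Divide the circuit into consecutive blocks, leaving fewer than $mL$ gates at the end. Put $h=\lceil3\log_2N\rceil$, and choose $R=O(C\log^2N)$ so that

$$2N^2M\kappa\,2^{-R}\exp(\gamma hm)\le N^{-2}. \tag{8}$$

The algorithm draws the seeds and performs the following steps. Every trial and continuation is computed by iterating up to round $R$.

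1. Run $M$ trials in every block simultaneously. Their outputs form the *list* of that block.
2. Create a vertex $(b,z)$ for each row $z$ in the list of block $b$. Add a starting vertex $(0,\varnothing)$.
3. From each vertex $(b,z)$, compute the continuation from $z$ through the next $h$ blocks. If fewer than $h$ blocks remain, continue to the end of the circuit and call the vertex terminal.
4. For each nonterminal vertex, find the first of those $h$ blocks, say $b'$, whose computed last row $z'$ is in its list. If there is one, draw an arrow to $(b',z')$.
5. Follow the arrows from the starting vertex by pointer jumping. If the path reaches a terminal vertex, concatenate the continuations along it, cutting each at the block to which its arrow points.
6. Check (2) at every gate. If step 5 gave no assignment, or the check fails, solve (2) sequentially with the same seeds.
7. Draw the sources of the open wires as in Section 3.1.

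The recursion (2) has a unique solution, and the seeds are never redrawn. The output therefore has exactly the required distribution.

Three events can lead to the sequential computation in step 6.

- Some $h$ consecutive blocks all lack the true last row among the outputs of their exactly computed trials. Lemma 5 holds conditionally on all earlier blocks, so this has probability at most $N2^{-h}\le N^{-2}$.
- There is a path of $\ell$ fixed wires. This has probability at most $N^{-2}$.
- The iteration errs on one of the at most $NM$ trials, or on one of the at most $N$ continuations that begin at the start of the circuit or at the true last row of a block. By Lemma 6 and (8), this has probability at most $N^{-2}$.

Suppose none of these occurs. The starting vertex and every vertex holding a true row then have correct continuations. Each such vertex is terminal or points to a later vertex holding a true row. Step 5 thus returns $X$.

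The sequential computation takes time $O(N\log N)$ and is needed with probability at most $3N^{-2}$. It adds $O(1)$ to the expected time. Steps 1 and 3 take time $O(R\log N)=O(C\log^3N)$. Searching the lists and pointer jumping take time $O(\log(NM))=O(C\log N)$. The number of processors is polynomial in $N$ and $M$.

### 4.3 Finite precision

All thresholds above are multiples of $1/D$ for an integer $D$ with $N^{O(1)}$ bits, which can be computed beforehand in time $O(\log^2N)$. Thus only the uniform integer $\lfloor DU_e\rfloor$ has to be drawn. Replacing $|\eta_e|$ by $\min(|\eta_e|,\lceil1/\sigma_j\rceil)$ changes no comparison in (4).

Each round therefore uses sums, products and comparisons of integers with $N^{O(1)}$ bits, which take time $O(\log N)$. Every random choice has rational probabilities and can be made exactly by rejection from fair bits. All these choices finish in $O(\log(NM))$ rejection rounds in expectation. This completes the proof of Theorem 1. ∎

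## 5. Hard Ensembles

### 5.1 Too many arbitrary wires

The next theorem shows that neither $\theta<1$ in Theorem 1 nor the constant $1/k$ in Corollary 2 can be improved, unless all of P has randomized NC algorithms.

**Theorem 7.** *Consider either of the following families:*

*(a) the $(4,1)$-diffuse ensembles with $k=2$;*

*(b) the $\rho$-rewirings of layered circuits of in-degree at most $k$, for fixed $k\ge2$ and fixed rational $\rho\in(1/k,1]$.*

*Suppose evaluated circuits from that family can be sampled within total variation distance $1/10$, in expected polylogarithmic time with polynomially many processors. Then every problem in P has a bounded-error randomized NC algorithm.*

*Proof.* In each case we construct an ensemble whose evaluated sample solves a P-complete problem with probability at least $0.98$. Stopping the sampler at ten times its expected time bound then gives total error below $1/3$.

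(a) Evaluating a sequence of instructions $z_c\leftarrow\mathrm{NAND}(z_a,z_b)$ on $S$ one-bit registers is P-complete when $S$ is part of the input, since it includes the evaluation of NAND circuits [1]. Give each level $S$ register gates and $S$ bus gates, so that $L=4S$. By default, a register gate copies its predecessor through a deterministic wire, and a bus gate is constant.

An instruction takes two levels. On the first, every bus gate copies register $a$. On the second, register $c$ takes the NAND of a deterministic wire from register $b$ and a wire drawn uniformly from the bus. Each gate has at most one deterministic wire, and each other wire has collision probability $1/S=4/L$. The circuit always computes the program.

(b) We use bundles and restoring stages, following von Neumann [9]. Start from a layered monotone circuit with $T$ gates and in-degree two, whose evaluation is P-complete [1].

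The function $\varphi(x)=1-(1-\rho x)^k$ is increasing and concave on $[0,1]$, with $\varphi(0)=0$ and $\varphi'(0)=k\rho>1$. So there are constants $a,\varepsilon\in(0,1)$ such that
$$\varphi(x)\ge(1+2\varepsilon)\min(x,a)\qquad(0\le x\le1).$$
Put $x_0=\rho^2a^2/2$, and choose a constant $r_0$ with $(1+\varepsilon)^{r_0}x_0\ge a$.

Replace each input by a bundle of $n$ constant gates. Replace each other gate by a column of $r_0+1$ bundles of $n$ gates. Gates in the first bundle apply the original connective to one wire from the last bundle of each predecessor. Gates in later bundles take the OR of $k$ wires from the bundle above. The reduction chooses each source independently and uniformly in the prescribed bundle.

Let $Q$ be the total number of bundle gates. Pad every level with constant FALSE gates to width $100kQ^2$, and apply the $\rho$-rewiring. With probability at least $0.99$, no redrawn wire lands in a bundle. We may therefore analyze the coupled process in which every redrawn wire carries FALSE.

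In that process, the gates of a bundle are independent given the preceding levels. Take $n$ to be a sufficiently large constant times $\log(T+1)$. By Hoeffding's inequality, with probability at least $0.99$ every bundle has a TRUE fraction no smaller than its conditional mean minus $\varepsilon x_0$.

On this event, we claim that a column ends with TRUE fraction zero if its original gate is FALSE, and at least $a$ if it is TRUE. Proceed by induction through the circuit. The FALSE case follows from monotonicity. In the TRUE case, the first bundle has mean at least $\rho^2a^2$, and hence fraction at least $x_0$. Each later bundle turns a fraction $x\ge x_0$ into at least
$$\varphi(x)-\varepsilon x_0\ge(1+\varepsilon)\min(x,a).$$
After $r_0$ bundles the fraction is at least $a$. The OR of the final output bundle is thus the value of the original circuit. ∎

### 5.2 Concentrated wires

Theorem 1 uses polynomially many processors when $C$ is bounded. The following reduction explains why $C$ appears in the exponent. Even with $\theta=0$, an ensemble can maintain on the order of $C\log N$ bits of working memory.

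**Theorem 8.** *Consider a program of $T\ge2$ NAND instructions on $S\le T$ one-bit registers with given initial values. One can construct in NC a layered $(C,0)$-diffuse ensemble with*
$$k=3,\qquad N=T^{O(1)},\qquad C=O(1+S/\log T),$$
*in which a designated gate equals the output of the program with probability at least $0.98$.*

*Proof.* Let $b=\lceil\log_2T\rceil$. Each level has $n_0=\lceil S/b\rceil+O(1)$ bundles of $n$ gates. Every wire distribution will be a mixture of uniform distributions on bundles of the preceding level. Its collision probability is at most $1/n$, and $L=2n_0n$, so $C=2n_0$ suffices.

The *value* of a bundle is twice its TRUE fraction minus one. Constant, NOT, copy and majority gates let us give a new bundle any of these conditional means: a constant $\pm1$, the negative of a value, a rational convex combination of values, or
$$\mu(x,y,z)=\tfrac12(x+y+z-xyz).$$
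Zero is available as the average of the two constants. Idle bundles are copied.

Each operation is $3$-Lipschitz in the maximum norm. If every bundle is within $\zeta$ of its conditional mean, then a routine of $d$ levels ends within $3^d\zeta$ of its noiseless outcome.

We need two noiseless iterations, each using $O(1)$ extra bundles.

- *Sign.* For $|x|\ge1/8$, the map $x\mapsto\mu(x,x,x)$ preserves the sign and multiplies $1-|x|$ by at most $15/16$.
- *Multiplication by eight.* For $|8x|\le1/2$, start at $y=0$ and iterate
$$y\mapsto\mu\Big(y,y,\frac{8x-y}9\Big)=y+\frac{(1-y^2)(8x-y)}{18}.$$
The iterates stay between $0$ and $8x$. Their distance from $8x$ is multiplied by at most $23/24$ each time.

As in analog simulations of Turing machines [10, 11], store a stack $a_1,\dots,a_l\in\{\pm1\}$ as the value $\sum_ra_r4^{-r}$. This has absolute value at most $1/3$. If the stack is nonempty, it has sign $a_1$ and absolute value at least $1/6$.

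A push sends $x$ to $(x+a)/4$. A pop finds $a=\operatorname{sign}(x)$ and then computes $4x-a=8(x/2-a/8)$. Both iterations apply when $x$ is within $1/100$ of the value of a nonempty stack. A NAND of two bits is computed as $-\mu(a,a',-1)$, followed by the sign iteration.

Load the registers into $\lceil S/b\rceil$ stacks of $b$ bits. To access a register, move its entire stack onto a fresh empty stack and then onto another, copying or replacing the desired bit along the way. An instruction needs three accesses and one NAND. The whole program thus takes $J=O(Tb)$ steps, each a push, pop, copy, reset or NAND. Every stack is filled by $b$ pushes and then popped at most $b$ times before it is reset.

Set $\xi=4^{-b}/(1000J)$. Each step reaches accuracy $\xi/2$ in $d=O(\log T)$ noiseless levels. Choose $\zeta=3^{-d}\xi/2$, so that $1/\zeta=T^{O(1)}$. By Hoeffding's inequality, some $n=O(\zeta^{-2}\log T)$ keeps every bundle within $\zeta$ of its conditional mean with probability at least $0.99$.

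On that event, each step introduces error at most $\xi$ in each bundle. Pops and NANDs return bits within $\xi$ of their correct values, so every stored bit stays within $J\xi$. A stack inherits error at most $J\xi\sum_{r\ge1}4^{-r}\le J\xi$ from the pushed bits, and at most $J\xi$ from the steps themselves. Its pops magnify these errors by at most $4^b$. Inductively, its error never exceeds $2\cdot4^bJ\xi=1/500$, so every pop is valid.

Finally, one gate copies from the bundle holding the output bit. It is correct with conditional probability at least $0.999$. The layout of each instruction depends only on its register indices and the global parameters, so the ensemble can be written down in NC. ∎

Suppose the exponent $O(C)$ in Theorem 1 could be replaced by $o(C)$, with the same time bound. Programs with $\log T\ll S\le(\log T)^{O(1)}$ could then be evaluated in randomized polylogarithmic time with $2^{o(S)}$ processors. Tabulating their states takes $2^{\Theta(S)}$, and we know of no general method that does better. Ruling one out is a stronger assumption than $\mathrm P\ne\mathrm{NC}$, so Theorem 8 is conditional evidence that the exponent is optimal.

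## 6. Discussion

Fast sampling of evaluated circuits does not depend on the symmetry that reduces a level to a single count. For fixed in-degree and independent wires, it suffices that every wire has entropy within a constant of the maximum allowed by their common range $L$. A subcritical set of wires may even be placed arbitrarily. The circuit may remember its input and amplify small changes, but $O(C)$ guessed bits per row are enough to reduce the uncertainty about its state by a constant factor.

Assume that some problem in P has no bounded-error randomized NC algorithm. For $k\ge2$, the rewiring of worst-case circuits then has a transition in sampling complexity at exactly $\rho=1/k$. The critical point itself is not settled here.

The gain over [2] lies in the ensembles that can be sampled, and no better running time is claimed for uniform wiring. It would be interesting to reduce the time $O(\log^3N)$ and to allow dependent wires, such as those of a random circuit with prescribed out-degrees.
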